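# Non-Uniqueness of the Gradient Flow for Nonlinear Stochastic Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic inverse problem asks for the distribution of a random parameter, given the distribution of its image under a known forward map. Li, Wang and Yang proposed to solve it by the Wasserstein gradient flow of the Kullback–Leibler misfit. They showed that for a linear under-determined map the initial guess supplies information that the data lack, as it does in ordinary gradient descent. We prove that this selection mechanism fails for generic nonlinear maps. We work in the periodic setting, with $m$ parameters and $2\le n<m$ measurements. For an open dense set of smooth maps with full-rank Jacobian, every smooth positive initial guess that does not fit the data starts infinitely many gradient flows. Each has bounded velocity, satisfies the energy identity and is a curve of steepest descent. If the guess is close to a smooth positive solution, there are infinitely many global flows, converging exponentially to different solutions. For a generic such guess, the limits fill an open piece of a finite-codimensional slice of the solution set. The same limits are reached by smooth evolutions with arbitrarily small errors in the gradient.

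## 1. Introduction

This paper concerns the recovery of a parameter distribution from fewer measurements than parameters. The question is:

> *When many distributions fit the data, does the initial guess decide which of them the gradient flow returns?*

In the deterministic setting it does. To solve $\mathcal G(u)=y^*$ with $u\in\mathbb R^m$, $y^*\in\mathbb R^n$ and $m>n$, one follows

$$\dot u=-\mathsf J(u)^\top(\mathcal G(u)-y^*),\qquad \mathsf J=\nabla_u\mathcal G.\tag{1.1}$$

For every smooth $\mathcal G$, linear or not, this equation has one trajectory through each initial guess. The algorithm therefore selects a solution without any penalty term. This effect is called implicit regularization.

When $u$ is random, the unknown is its distribution $\rho$, and the equation becomes $\mathcal G_\sharp\rho=\rho_y^*$. Li, Wang and Yang [1] proposed to minimize

$$E(\rho)=\mathrm{KL}(\rho_y\,|\,\rho_y^*),\qquad \rho_y=\mathcal G_\sharp\rho,$$

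by its gradient flow in the quadratic Wasserstein metric $W_2$:

$$\partial_t\rho=\nabla_u\cdot\big(\rho\,\mathsf J^\top\xi(t,\mathcal G(u))\big),\qquad \xi=\nabla_y\log\frac{\rho_y}{\rho_y^*}.\tag{1.2}$$

For linear $\mathcal G$ they proved that an equilibrium matches the data and keeps the initial marginal in the unobserved directions [1, Section 4.1]. This parallels the behavior of (1.1). The forward maps of differential equations, however, are rarely linear.

The difference is visible in the motion of one particle. Under (1.2), its measurement $y=\mathcal G(u)$ obeys

$$\dot y=-\mathsf B(u)\,\xi(t,y),\qquad \mathsf B=\mathsf J\mathsf J^\top.$$

For a linear map, all particles with the same measurement have the same velocity $\dot y$. For a nonlinear map they generally do not. While they stay mixed, the data distribution moves with the arithmetic mean of $\mathsf B$. If they separate into fine layers, it can move with nearly the harmonic mean. We show that such a separation can start spontaneously and can be steered. Our contributions are the following.

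1. For an open dense set of forward maps, (1.2) has infinitely many solutions from every smooth positive initial guess that does not fit the data (Theorem 4.2). All of them are curves of steepest descent for $E$.
2. Near any smooth positive solution of the inverse problem, we construct global flows with a common initial guess and different limits. Generically, the limit can be varied in all but finitely many directions of the solution set (Theorem 4.3).
3. The ambiguity persists for smooth evolutions once arbitrarily small gradient errors are allowed (Corollary 4.4). For linear maps we prove uniqueness and finite-time stability under such errors (Proposition 3.3).

Section 2 discusses related work. Section 3 fixes the notion of solution and gives the uniqueness results. Section 4 contains the main theorems and their proofs. An example is given in Section 5, and Section 6 concludes.

## 2. Comparisons with Related Subjects

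### 2.1. Under-Determined Stochastic Inverse Problems

It is well known that $\mathcal G_\sharp\rho=\rho_y^*$ has many solutions when $m>n$. Breidt, Butler and Estep [2] choose one by prescribing its conditional distributions on the level sets of $\mathcal G$. Basu and Kim [3] combine this choice with a constraint on a marginal. Li, Oprea, Wang and Yang study stability, regularization and equilibria of the gradient flow in [4]. In [5] they identify the solutions selected by entropy and by the second moment. Our subject is the non-uniqueness of the evolution (1.2) itself, from a fixed initial guess.

### 2.2. Cross-Diffusion and Porous Media

If the points of a level set are regarded as species, (1.2) describes species with different mobilities driven by a common pressure. Segregated solutions of two-species models of this kind go back to Bertsch, Gurtin, Hilhorst and Peletier [6]. The instability of interfaces between unequal mobilities is studied in [7].

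Otto [8] treated unstable two-phase flow in porous media as a gradient flow. Non-unique weak solutions of the incompressible porous media equation were constructed by Córdoba, Faraco and Gancedo [9] and by Székelyhidi [10]. The closest predecessor of our construction is Mengual's theorem [11] for two planar fluids with different viscosities. Equation (1.2) has a continuum of species, with matrix mobilities that change along trajectories, and its pressure is a function of the density.

### 2.3. Convex Integration

We follow Tartar [12] in separating an equation into a linear system and a pointwise constraint. The iteration with laminates and localized waves comes from Müller and Šverák [13], Kirchheim [14], and De Lellis and Székelyhidi [15]. It was applied to parabolic systems in [16].

The new ingredients are an explicit open set of relaxed states in an infinite-dimensional state space (Lemma 4.6), exact localized waves for a linear system containing fiber integrals (Lemma 4.7), and the description of the reachable limits (Lemmas 4.9 and 4.10).

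## 3. Gradient Flow Formulation

### 3.1. Setting and Notion of Solution

Throughout, $m>n\ge2$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The forward map $\mathcal G:\mathbb T^m\to\mathbb T^n$ is a smooth submersion, meaning that $\mathsf J$ has rank $n$ everywhere. Examples are $\mathcal G(u)=\mathsf Au+g(u)$, with $\mathsf A$ an integer matrix of full rank and $g$ periodic and small in $C^1$. The data $\rho_y^*$ is a smooth positive probability density.

The fibers $F_y=\mathcal G^{-1}(y)$ are compact manifolds, and $\mathcal G$ is a locally trivial bundle by Ehresmann's theorem. We denote the density of $\mathcal G_\sharp(f\,du)$ by

$$[f](y)=\int_{F_y}f\,(\det\mathsf B)^{-1/2}\,d\mathcal H^{m-n}.$$

Functions of $y$ are regarded as functions of $u$ by composition with $\mathcal G$. For $q:\mathbb T^m\to\mathbb R^n$, set $\mathcal Dq=\nabla_u\cdot(\mathsf J^\top q)$. Then, for $\phi=\phi(y)$,

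$$[\phi f]=\phi[f],\qquad [\mathcal Dq]=\nabla_y\cdot[\mathsf Bq],\qquad \mathcal D(\phi q)=\phi\,\mathcal Dq+\nabla_y\phi\cdot\mathsf Bq.\tag{3.1}$$

**Definition 3.1.** A *gradient flow* is a weakly continuous curve of probability measures $\rho(t)$ on $\mathbb T^m$ such that

- $\mathcal G_\sharp\rho(t)$ has a positive density $\rho_y$, continuous in $(t,y)$;
- $\xi=\nabla_y\log(\rho_y/\rho_y^*)$ is bounded;
- (1.2) holds in the sense of distributions.

Since $\mathcal G_\sharp\rho(t)$ has a density, $\xi(t,\mathcal G(u))$ is defined $\rho(t)$-almost everywhere. By the superposition principle [17, Theorem 8.2.1], every gradient flow is carried by trajectories of the particle equation $\dot u=-\mathsf J^\top\xi$ of [1].

It is also a gradient flow in the metric sense of [17]. Let $|\dot\rho|$ be the metric derivative for $W_2$, and let

$$|\partial E|(\rho)=\limsup_{\rho'\to\rho}\frac{(E(\rho)-E(\rho'))_+}{W_2(\rho,\rho')}.$$

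**Proposition 3.2.** *Along every gradient flow, $E$ is Lipschitz in time, and for almost every $t$,*

$$-\frac{d}{dt}E(\rho)=|\dot\rho|^2=|\partial E|^2(\rho)=\int|\mathsf J^\top\xi|^2\,d\rho .$$

The proof is in Appendix A. In particular, neither the energy identity nor the requirement of steepest descent excludes any of the flows constructed below.

### 3.2. Cases of Uniqueness

To describe inexact gradients, we also consider

$$\partial_t\tilde\rho=\nabla_u\cdot\big(\tilde\rho\,(\mathsf J^\top\tilde\xi+e)\big),\qquad \tilde\xi=\nabla_y\log\frac{[\tilde\rho]}{\rho_y^*},\qquad\tilde\rho(0)=\rho^0.\tag{3.2}$$

**Proposition 3.3.** *Let $\rho^0$ be a smooth positive probability density.*

*(i) Suppose that $\mathsf B$ is constant on each fiber, as it is for linear $\mathcal G$. Then there is exactly one gradient flow $\rho$ from $\rho^0$. Every smooth positive solution of (3.2) satisfies*

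$$\sup_{t\le T}W_2^2(\tilde\rho(t),\rho(t))\le C_T\int_0^T\!\!\int|e|^2\tilde\rho\,du\,dt.$$

*(ii) For any $\mathcal G$, at most one gradient flow from $\rho^0$ has $\xi\in L^1(0,T;W^{1,\infty})$.*

*Proof.* (i) Pushing (1.2) forward shows that $r=\rho_y/\rho_y^*$ solves the linear equation $\rho_y^*\partial_tr=\nabla\cdot(\rho_y^*\mathsf B\nabla r)$. Its solution is unique, smooth and positive. With this $r$, (1.2) is a continuity equation with a smooth velocity, so it has a unique solution. The push-forward of that solution obeys the same smooth continuity equation as $\rho_y^*r$, and hence equals it. This proves existence and uniqueness.

For stability, put $\omega=\mathsf J^\top(\tilde\xi-\xi)$. Then

$$\frac d{dt}\mathrm{KL}([\tilde\rho]\,|\,\rho_y)=-\int(|\omega|^2+e\cdot\omega)\,\tilde\rho\,du,$$

so $\iint|\omega|^2\tilde\rho\le\iint|e|^2\tilde\rho$. The velocity of $\tilde\rho$ differs from the smooth velocity of $\rho$ by $-(\omega+e)$. Grönwall's inequality along characteristics gives the estimate.

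(ii) Let $\rho,\rho'$ be two such flows, with flow maps $X,X'$ lifted to $\mathbb R^m$. Write $p=\log(\rho_y/\rho_y^*)$, and define $p'$ likewise. Taylor's formula for $p\circ\mathcal G$ and $p'\circ\mathcal G$ gives

$$\frac12\frac d{dt}\int|X-X'|^2\rho^0\le-\int(p-p')(\rho_y-\rho_y')\,dy+C(t)\int|X-X'|^2\rho^0,$$

with $C\in L^1(0,T)$. The first term on the right is nonpositive, so $X=X'$. ∎

## 4. Ill-posedness Result for Nonlinear Push-Forward Operators

We use two conditions on the forward map. The second implies the first.

- **(A1)** For every $y$ and every $\nu\in\mathbb R^n\setminus\{0\}$, the vector $\mathsf B^{-1}\nu$ is not constant on $F_y$.
- **(A2)** For every such $y$ and $\nu$, the values of $\mathsf B^{-1}\nu$ on $F_y$ do not lie on an affine line. In addition, the fields $\nabla\mathcal G_1,\dots,\nabla\mathcal G_n$ and their iterated Lie brackets span $\mathbb R^m$ at every point.

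**Proposition 4.1.** *Condition (A2) holds on an open dense set of submersions, in the $C^\infty$ topology.*

This is a transversality argument, given in Appendix B. Our first theorem places no restriction on the size of the misfit.

**Theorem 4.2.** *Assume (A1). Let $\rho^0$ be a smooth positive probability density with $\mathcal G_\sharp\rho^0\ne\rho_y^*$. For every sufficiently small $T>0$, there is an infinite-dimensional convex set of smooth positive densities, each of which is the value at time $T$ of a gradient flow from $\rho^0$.*

The second theorem concerns the reconstruction. The smooth positive solutions of the inverse problem form an open subset of a translate of

$$\mathcal K=\{g\in C^\infty(\mathbb T^m):[g]=0\}.$$

Let $\mathrm{Lim}(\rho^0)$ be the set of those solutions to which some gradient flow from $\rho^0$ converges exponentially in $W_2$ as $t\to\infty$.

**Theorem 4.3.** *Assume (A1), and let $\rho^\dagger$ be a smooth positive density with $\mathcal G_\sharp\rho^\dagger=\rho_y^*$. There is $\varepsilon_*>0$ such that the following holds for smooth probability densities $\rho^0$ with $\|\rho^0-\rho^\dagger\|_{C^n}<\varepsilon_*$ and $\mathcal G_\sharp\rho^0\neq\rho_y^*$.*

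*(a) For every such $\rho^0$, the set $\mathrm{Lim}(\rho^0)$ contains an infinite-dimensional convex set.*

*(b) Assume (A2). There is a closed subspace $\mathcal N\subset\mathcal K$ of finite codimension, depending only on $\mathcal G$, with the following property. For a $C^\infty$-open dense set of such $\rho^0$, the set $\mathrm{Lim}(\rho^0)$ contains a nonempty open subset of a translate of $\mathcal N$.*

**Corollary 4.4.** *Take any endpoint provided by Theorem 4.2, or any limit provided by Theorem 4.3, in which case set $T=\infty$. For every $\kappa>0$, it is also the endpoint, or limit, of a smooth positive solution of (3.2) with*

$$\int_0^T\big(\|e\|_{L^2(\tilde\rho)}+\|e\|^2_{L^2(\tilde\rho)}\big)\,dt\le\kappa .$$

To prove these statements, we introduce a relaxed problem whose solutions are easy to construct and to steer. We then show that each relaxed solution has the same endpoints as an exact gradient flow.

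### 4.1. The Relaxed Problem

We assume (A1) from now on. It allows us to prescribe the two fiber integrals $[q]$ and $[\mathsf Bq]$ independently. Indeed, let $\mathsf W=(\mathsf I\ \ \mathsf B)\in\mathbb R^{n\times 2n}$. If $\nu+\mathsf B\nu'$ vanishes on a fiber, then $\mathsf B^{-1}\nu$ is constant there, so $\nu=\nu'=0$. Hence $[\mathsf W^\top\mathsf W]$ is invertible, and the smooth matrix $\mathsf P=\mathsf W[\mathsf W^\top\mathsf W]^{-1}$ satisfies

$$\big([\mathsf Pc],[\mathsf B\mathsf Pc]\big)=c\qquad\text{for all }c\in\mathbb R^{2n}.\tag{4.1}$$

Consider the linear system

$$\partial_t\rho=\mathcal Dq,\qquad [q]=\rho_y^*\,\nabla_y\frac{[\rho]}{\rho_y^*}.\tag{4.2}$$

For a positive solution, $[q]/[\rho]$ is the field $\xi$ of (1.2). Thus (1.2) is (4.2) together with the constraint $q=\rho\xi$.

A *state* over $y$ is a pair $x=(\rho,q)$ of smooth functions on $F_y$, with $\rho>0$ and $q$ valued in $\mathbb R^n$. We compare states over nearby points through a local trivialization, using the supremum norm $\|\cdot\|$. To a state we associate the average $\langle f\rangle=[\rho f]/[\rho]$ and the quantities

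$$\xi=\frac{[q]}{[\rho]},\qquad \mathsf H=\langle\mathsf B^{-1}\rangle,\qquad v=\mathsf H^{-1}\xi,\qquad \beta=\mathsf B^{-1}v-\xi,\qquad w=\frac q\rho-\mathsf B^{-1}v.$$

Both $\beta$ and $w$ have average zero. We call $w$ the *slip*: when it vanishes, all particles in the fiber have the same measurement velocity $-v$. We also set$$\gamma=\xi\cdot\langle\mathsf Bw\rangle=-\langle\beta\cdot\mathsf Bw\rangle,\qquad \mathcal V=\big\langle|q/\rho-\xi|^2\big\rangle.\tag{4.3}$$

The *defect* $\mathcal V$ vanishes exactly when $q=\rho\xi$.

Fix $R>0$, and let $\delta\in(0,1)$ be the constant of Lemma 4.6 below. Define

$$\mathcal U_y=\Big\{x:\ |v|<R,\quad \|w\|^2<\delta^2\big(1-|v|/R\big)^2\gamma\Big\}.\tag{4.4}$$

These conditions are open in $(y,x)$. They imply $\gamma>0$ and $v\neq0$.

The directions in which solutions of (4.2) can oscillate form the *wave cone* $\Lambda_y$. It consists of the smooth pairs $(\hat\rho,\hat q)$ on $F_y$ such that, for some nonzero $(\omega,k)\in\mathbb R\times\mathbb R^n$,

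$$[\hat\rho]=0,\qquad \omega\hat\rho=k\cdot\mathsf B\hat q\ \text{ on }F_y,\qquad[\hat q]\in\mathbb Rk.\tag{4.5}$$

We need two cases in which the difference of two states $x_\pm$ lies in $\Lambda_y$.

- **(W1)** The states have the same $\rho$ and the same $\xi$. Take $k=0$ and $\omega=1$.
- **(W2)** The states have zero slip, $[\rho_+]=[\rho_-]$, and $(v_+-v_-)\cdot(\xi_+-\xi_-)=0$. Since $n\ge2$, there is $k\neq0$ orthogonal to $v_+-v_-$ with $\xi_+-\xi_-\in\mathbb Rk$. Take $\omega=k\cdot v_+=k\cdot v_-$.

A *laminate* is a finite binary tree of states over $y$. Each node other than a leaf equals $sx_++(1-s)x_-$, where $x_\pm$ are its children, $0<s<1$ and $x_+-x_-\in\Lambda_y$. Let $\mathcal W_y$ be the set of roots of laminates with all leaves in $\mathcal U_y$.

A *subsolution* on $[T_0,T_1]$ is a smooth solution of (4.2), with $\rho(t)$ a positive probability density, together with an open set $\Omega\subset(T_0,T_1)\times\mathbb T^n$. We require that the state at $(t,y)\in\Omega$ lie in $\mathcal W_y$, and that $q=0$ over the rest of $(T_0,T_1)\times\mathbb T^n$.

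**Proposition 4.5.** *Let $(\rho,q)$ be a subsolution on $[T_0,T_1]$ and let $\varepsilon>0$. There is a gradient flow that equals $\rho$ at $T_0$ and at $T_1$ and stays within $\varepsilon$ of $\rho$ in $W_1$. Its data density is uniformly within $\varepsilon$ of $[\rho]$, and it satisfies $|\xi|\le CR$, with $C$ depending only on $\mathcal G$.*

### 4.2. From Subsolutions to Gradient Flows

The first lemma is the main step. It shows that the defect can be made small without leaving $\mathcal U_y$.

**Lemma 4.6.** *There is $\delta>0$, depending only on $n$ and the extreme eigenvalues of $\mathsf B$, such that every $x\in\mathcal U_y$ is the root of laminates whose leaves lie in $\mathcal U_y$ and have arbitrarily small defect.*

*Proof.* The constants $c,C$ depend only on $n$ and those eigenvalues. Put $\varepsilon=\delta(1-|v|/R)$. Since $\gamma\le C|v|\|w\|$, (4.4) gives

$$\|w\|\le\varepsilon\sqrt\gamma,\qquad\sqrt\gamma\le C\varepsilon|v|.\tag{4.6}$$

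*Step 1: splitting into states without slip.* By (4.3), the quadratic form $e\mapsto-\langle(e\cdot\beta)(e\cdot\mathsf Bw)\rangle$ on $\mathbb R^n$ has trace $\gamma$. It therefore equals $\gamma/n$ at some unit vector. Repeating this on orthogonal complements gives an orthonormal basis $e_1,\dots,e_n$ on which it equals $\gamma/n$. Define

$$f_i=n\,e_i\cdot\big(\mathsf Bw-\langle\mathsf Bw\rangle\big),\qquad c_i=-\mathsf H^{-1}\langle f_i\mathsf B^{-1}\rangle e_i.$$

Since $\langle f_i\rangle=0$ and $\langle\beta\rangle=0$, the choice of basis gives

$$e_i\cdot\langle f_i\mathsf B^{-1}\rangle v=-\gamma.\tag{4.7}$$

The states

$$x_i=\big(\rho,\ \rho\,\mathsf B^{-1}(v+c_i+f_ie_i)\big)$$

have the same $\rho$ and $\xi$ as $x$. The function $\frac1n\sum_i(c_i+f_ie_i)$ equals $\mathsf Bw$ plus a constant vector. Applying $\langle\mathsf B^{-1}\,\cdot\,\rangle$ shows that this vector is zero. Thus $x=\frac1n\sum_ix_i$, and by repeated use of (W1), $x$ is the root of a laminate with leaves $x_i$.

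Next define $s_i>0$ by

$$s_i^2\,e_i\cdot\mathsf He_i=\gamma+c_i\cdot\mathsf Hc_i,$$

and set

$$\rho_i^\pm=\rho\,(1\pm f_i/s_i),\qquad v_i^\pm=v+c_i\pm s_ie_i,\qquad x_i^\pm=\big(\rho_i^\pm,\ \rho_i^\pm\mathsf B^{-1}v_i^\pm\big).$$

Then $x_i=\frac12(x_i^++x_i^-)$ and $[\rho_i^\pm]=[\rho]$. Moreover, by (4.7),

$$\begin{aligned}\tfrac14(v_i^+-v_i^-)\cdot(\xi_i^+-\xi_i^-)&=s_i^2\,e_i\cdot\mathsf He_i+e_i\cdot\langle f_i\mathsf B^{-1}\rangle(v+c_i)\\&=s_i^2\,e_i\cdot\mathsf He_i-\gamma-c_i\cdot\mathsf Hc_i=0.\end{aligned}$$

By (4.6), $\|f_i\|+|c_i|\le C\varepsilon\sqrt\gamma$ and $c\sqrt\gamma\le s_i\le C\sqrt\gamma$. Hence $\|f_i/s_i\|\le C\varepsilon$ and $|v_i^\pm-v|\le C\varepsilon|v|$. We fix $\delta$ so small that these bounds imply

$$\rho_i^\pm\ge\frac\rho2,\qquad R-|v_i^\pm|\ge\frac{R-|v|}2,\qquad v\cdot\mathsf B^{-1}v_i^\pm\ge c|v|^2\ \text{ on }F_y.\tag{4.8}$$

The $x_i^\pm$ are then states without slip, and (W2) allows us to split $x_i$ into them.

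*Step 2: separating the particles.* Fix $\kappa\in(0,1)$. Take a finite smooth partition of unity $\{\phi_j\}$ on $F_y$, with $\phi_j\not\equiv0$, such that $\mathsf B^{-1}$ oscillates by at most $\kappa$ on each support. For each pair $(\tilde\rho,\tilde v)=(\rho_i^\pm,v_i^\pm)$, put

$$\mu_j=\frac{[\phi_j\tilde\rho]}{[\tilde\rho]},\qquad\tilde\rho_j=\tilde\rho\,\Big(\kappa+(1-\kappa)\frac{\phi_j}{\mu_j}\Big).$$

Then $\sum_j\mu_j\tilde\rho_j=\tilde\rho$ and $[\tilde\rho_j]=[\rho]$. By repeated use of (W2) with the common velocity $\tilde v$, we can split $x_i^\pm$ into the states $(\tilde\rho_j,\tilde\rho_j\mathsf B^{-1}\tilde v)$. Each has density at least $\kappa\rho/2$. At least a fraction $1-\kappa$ of its mass lies in the support of $\phi_j$, so its defect is at most $CR^2\kappa$.

*Step 3: moving the leaves into $\mathcal U_y$.* The leaves obtained so far have $\gamma=0$. By (4.1), choose $d:F_y\to\mathbb R^n$ with $[d]=0$ and $[\mathsf Bd]=v$. For small $\eta>0$, the state $x-\eta(0,d)$ lies in $\mathcal U_y$ and has the same $\rho$, $\xi$ and $v$ as $x$. Apply Steps 1 and 2 to it, and add $\eta(0,d)$ to every node. The result is a laminate with root $x$ and leaves

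$$x'=\big(\rho',\ \rho'\mathsf B^{-1}v'+\eta d\big),$$

where $\rho'\ge\kappa\rho/2$ and $v'$ satisfies the bounds in (4.8). For such a leaf,

$$w'=\frac{\eta d}{\rho'},\qquad\gamma'=\eta\,\frac{\xi'\cdot v}{[\rho]}\ge\frac{c\,\eta|v|^2}{[\rho]}.$$

For fixed $x$ and $\kappa$, we have $\|w'\|^2=O(\eta^2)$, and $R-|v'|$ is bounded below. For small $\eta$, every leaf therefore lies in $\mathcal U_y$ and has defect at most $2CR^2\kappa$. ∎

By (4.6), states in $\mathcal U_y$ satisfy $|q|\le CR\rho$. This inequality is preserved by convex combinations, so

$$|\xi|\le CR,\qquad\mathcal V\le CR^2\qquad\text{on }\mathcal W_y.\tag{4.9}$$

We next realize the directions of $\Lambda_y$ by exact solutions of (4.2).

**Lemma 4.7.** *Let $\hat x\in\Lambda_{y_0}$ and $\varepsilon>0$. There are a coordinate neighborhood $V$ of $y_0$, a vector $k$, and a smooth field $\tilde x$ on $\mathcal G^{-1}(V)$ with the following properties.*

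*(i) For $y\in V$, the restriction of $\tilde x$ to $F_y$ lies in $\Lambda_y$ and is within $\varepsilon$ of $\hat x$.*

*(ii) Let $\chi\in C_c^\infty(\mathbb R\times V)$, and let $h$ be smooth and periodic with mean zero. There are smooth fields $a_\lambda$, supported over $\operatorname{supp}\chi$, such that $(\mathcal Da_\lambda,\partial_ta_\lambda)$ solves (4.2) and, uniformly as $\lambda\to\infty$,*

$$(\mathcal Da_\lambda,\partial_ta_\lambda)=\chi\,h\big(\lambda(t+k\cdot y)\big)\,\tilde x+O(\lambda^{-1}),\qquad|a_\lambda|+|[\mathcal Da_\lambda]|=O(\lambda^{-1}).$$

*Proof.* Write $\hat x=(\hat\rho,\hat q)$. If $\omega=0$ in (4.5), replace $\hat q$ by $\hat q+\omega'\hat\rho\,k/(k\cdot\mathsf Bk)$ with $\omega'\neq0$ small. The new pair satisfies (4.5) for $(\omega',k)$. After rescaling $k$, we may thus assume $\omega=1$.

Write $[\hat q]=\ell k$ and $\tau=[\mathsf B\hat q]$. Then $k\cdot\tau=[\hat\rho]=0$. Extend $\hat q$ smoothly to nearby fibers, and correct it by (4.1) so that these two fiber integrals are independent of $y$. The field $\tilde x=(k\cdot\mathsf B\hat q,\hat q)$ satisfies (i) on a small neighborhood $V$.

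Let $h_0=h$, and let $h_{j+1}$ be the mean-zero primitive of $h_j$. Put $\theta_j=\lambda^{-j}\chi\,h_j(\lambda(t+k\cdot y))$. We write $O_j$ for a function whose derivatives of each order $l\ge0$ are $O(\lambda^{l-j})$. Then

$$\partial_t\theta_{j+1}=\theta_j+O_{j+1},\qquad\nabla_y\theta_{j+1}=k\theta_j+O_{j+1}.$$

Define $Y=\theta_2\tau$ if $k=0$, and otherwise

$$Y=|k|^{-2}\big((\tau k^\top-k\tau^\top)\nabla_y\theta_3+\ell k\,\theta_3\big).$$

The antisymmetric term is divergence-free. Hence $\nabla_y\cdot Y=\ell\theta_2+O_3$ when $k\ne0$. When $k=0$, all $y$-derivatives of $Y$ are $O_2$. In both cases,

$$\partial_tY=\theta_1\tau+O_2,\qquad Z:=\rho_y^*\nabla_y\frac{\nabla_y\cdot Y}{\rho_y^*}=\theta_1\ell k+O_2.$$

Now set

$$a_\lambda=\theta_1\hat q+\mathsf P\big(Z-\theta_1\ell k,\ \partial_tY-\theta_1\tau\big)=\theta_1\hat q+O_2.$$

By (4.1), $[a_\lambda]=Z$ and $[\mathsf Ba_\lambda]=\partial_tY$. By (3.1),

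$$[\mathcal Da_\lambda]=\partial_t\nabla_y\cdot Y=O_1,\qquad[\partial_ta_\lambda]=\partial_tZ=\rho_y^*\nabla_y\frac{[\mathcal Da_\lambda]}{\rho_y^*}.$$

So (4.2) holds exactly. Differentiating $a_\lambda=\theta_1\hat q+O_2$ gives the expansion in (ii). ∎

**Lemma 4.8.** *Let $z$ be a subsolution and $\kappa>0$. There is a smooth field $a$, compactly supported over $\Omega$, such that $z'=z+(\mathcal Da,\partial_ta)$ is a subsolution and*

$$\|a\|_\infty+\|[\mathcal Da]\|_\infty\le\kappa,\qquad\iint\mathcal V(z')\,dy\,dt\le\kappa.$$

*Proof.* Let $\mathcal W^N$ consist of the roots of laminates of depth at most $N$ whose leaves lie in $\mathcal U_y$ and have defect less than $\kappa$. By Lemma 4.6, these sets increase to $\mathcal W$.

They are open in $(y,x)$. Indeed, a laminate is determined by its root, its weights and the differences between siblings. When $(y,x)$ moves slightly, keep the weights and replace the differences by nearby elements of $\Lambda_y$, using Lemma 4.7(i). The leaves then move only slightly.

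We claim that, for $N\ge1$ and $\eta>0$, a perturbation with $\|a\|_\infty+\|[\mathcal Da]\|_\infty\le\eta$ produces a subsolution $z'$ such that

$$\big|\Omega\cap\{z'\notin\mathcal W^{N-1}\}\big|\le\big|\Omega\cap\{z\notin\mathcal W^{N}\}\big|+\eta.\tag{4.10}$$

Take a point $(t_0,y_0)$ in the open set $\Omega\cap\{z\in\mathcal W^N\}$. There $z=sx_++(1-s)x_-$, with $x_\pm\in\mathcal W^{N-1}$ and $x_+-x_-\in\Lambda_{y_0}$; we allow $x_+=x_-$. The segment $[x_-,x_+]$ is a compact subset of the open set $\mathcal W$.

Apply Lemma 4.7 to $x_+-x_-$ on a cube centered at $(t_0,y_0)$. Take $0\le\chi\le1$, equal to $1$ on most of the cube. Take $h$ with values in $[-s,1-s]$, equal to an endpoint on most of its period. For small $\varepsilon$, any sufficiently small cube and large $\lambda$, the perturbed state lies in $\mathcal W$ throughout the cube. It lies in $\mathcal W^{N-1}$ outside an arbitrarily small fraction of the cube. By Vitali's covering theorem, finitely many disjoint such cubes cover all but an arbitrarily small part of $\Omega\cap\{z\in\mathcal W^N\}$. This proves (4.10).

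Choose $N$ with $|\Omega\cap\{z\notin\mathcal W^N\}|\le\kappa$, and apply (4.10) $N$ times with $\eta=\kappa/N$. The defect is then below $\kappa$ outside a set of measure $2\kappa$. By (4.9), its integral is $O(\kappa)$. Decreasing $\kappa$ finishes the proof. ∎

*Proof of Proposition 4.5.* Starting from the given subsolution, apply Lemma 4.8 repeatedly with tolerances $\kappa_1,\kappa_2,\dots$. Denote the results by $(\rho_j,q_j)$, and put $r_j=[\rho_j]/\rho_y^*$. Choose the tolerances so that

$$\kappa_{j+1}\le\kappa_j/2,\qquad\kappa_{j+1}\|\Delta_yr_j\|_\infty\le2^{-j}.$$

By Kantorovich duality, adding $\mathcal Da$ moves a density by at most $C\|a\|_\infty$ in $W_1$. Hence, for $l>j$,

$$\sup_tW_1(\rho_l(t),\rho_j(t))+\|r_l-r_j\|_\infty\le C\kappa_{j+1}.$$

Thus $\rho_j$ converges to a weakly continuous curve $\rho_\infty$ of probability measures with the required endpoints. Also $r_j\to r$ uniformly, and $\mathcal G_\sharp\rho_\infty=r\rho_y^*$. If $\kappa_1$ is small, then $r>0$ and the stated $\varepsilon$-bounds hold.

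By (4.9), $\nabla r_j=r_j\xi_j$ is uniformly bounded. Integration by parts gives, in $L^2(dy\,dt)$ and for $l>j$,

$$\|\nabla r_l-\nabla r_j\|_{L^2}^2=\|\nabla r_l\|_{L^2}^2-\|\nabla r_j\|_{L^2}^2+2\iint(r_l-r_j)\Delta r_j.$$

The last term is $O(2^{-j})$. Since the left side is nonnegative, the bounded sequence $\|\nabla r_j\|_{L^2}$ converges. The same identity then shows that $\nabla r_j$ is Cauchy. Hence $\xi_j\to\xi=\nabla\log r$ strongly in $L^2$, and $|\xi|\le CR$.

It remains to pass to the limit in $\partial_t\rho_j=\mathcal Dq_j$. First,

$$\iint|q_j-\rho_j\xi_j|\,du\,dt\le\iint[\rho_j]\,\mathcal V(\rho_j,q_j)^{1/2}\,dy\,dt\to0.$$

Second, for every continuous field $\xi'(t,y)$, we have $\rho_j\xi'\rightharpoonup\rho_\infty\xi'$. Because the push-forwards have uniformly bounded densities,

$$\iint|\xi_j-\xi'|\,d\rho_j\,dt+\iint|\xi-\xi'|\,d\rho_\infty\,dt\le C\big(\|\xi_j-\xi'\|_{L^1}+\|\xi-\xi'\|_{L^1}\big).$$

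Letting $\xi'$ approximate $\xi$ in $L^1$, we obtain $q_j\rightharpoonup\rho_\infty\xi$. Therefore $\rho_\infty$ solves (1.2). ∎

### 4.3. Steering the Reconstruction

Subsolutions can be obtained from a linear parabolic equation. For a compact set $\mathcal C\subset\mathbb T^n$, let

$$\mathcal X(\mathcal C)=\big\{b\in C^\infty(\mathbb T^m;\mathbb R^n):\ \operatorname{supp}b\subset\mathcal G^{-1}(\mathcal C),\ [b]=[\mathsf Bb]=0\big\}.$$

**Lemma 4.9.** *Consider the setting of Theorem 4.2 with $T$ small, or that of Theorem 4.3 with $\varepsilon_*$ small and $T=\infty$. There are a smooth positive density $\rho^T$ and a compact set $\mathcal C$ with nonempty interior such that the following holds. For every $b\in\mathcal X(\mathcal C)$ that is small in $C^1$, some subsolution starts at $\rho^0$ and ends at $\rho^T+\mathcal Db$.*

*For $T=\infty$, this means a subsolution on every bounded interval, with one $R$, that converges exponentially in $C^\infty$. In that case $[\rho^T]=\rho_y^*$, and one can take $\mathcal C=\mathbb T^n$ for an open dense set of $\rho^0$.*

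*Proof.* Let $\bar\rho=\rho^0$ in the first setting and $\bar\rho=\rho^\dagger$ in the second. With averages taken for $\bar\rho$, and $0<\theta<1$, set

$$\mathsf N=\frac{\bar\rho}{[\bar\rho]}\big((1-\theta)\mathsf B^{-1}\mathsf H^{-1}+\theta\mathsf I\big),\qquad\mathsf M=[\mathsf B\mathsf N]=(1-\theta)\mathsf H^{-1}+\theta\langle\mathsf B\rangle.\tag{4.11}$$

Then $[\mathsf N]=\mathsf I$, and $\mathsf M$ is smooth, symmetric and positive definite.

For $\zeta\in\mathbb R^n$, the state $(\bar\rho,\mathsf N\zeta)$ has slip $w=-\theta\beta$. By (4.3), (A1) and compactness,

$$\gamma=\theta\langle\beta\cdot\mathsf B\beta\rangle\ge c\theta|\zeta|^2,\qquad\|w\|^2\le C\theta^2|\zeta|^2.$$

Fix $\theta$ so small that, for $\zeta\neq0$,

$$\|w\|^2<\tfrac14\delta^2\gamma.\tag{4.12}$$

By homogeneity in $\zeta$ and compactness, there is $\varepsilon_0\in(0,\frac12\min\bar\rho)$ such that (4.12) also holds for every state

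$$(\rho,\ \mathsf N\zeta+q')\quad\text{with}\quad\zeta\ne0,\quad\|\rho-\bar\rho\|\le\varepsilon_0,\quad\|q'\|\le\varepsilon_0|\zeta|.\tag{4.13}$$

Let $Lr=(\rho_y^*)^{-1}\nabla\cdot(\rho_y^*\mathsf M\nabla r)$ and $r_0=[\rho^0]/\rho_y^*$. Define

$$r=e^{tL}r_0,\qquad\zeta=\rho_y^*\nabla r,\qquad q=\mathsf N\zeta,\qquad\rho(t)=\rho^0+\mathcal D\int_0^tq\,ds.$$

By (3.1), $[\rho]=\rho_y^*r$. Since $[q]=\zeta$, the pair $(\rho,q)$ solves (4.2).

In the first setting, choose $T$ so that $\|\rho(t)-\bar\rho\|_\infty\le\varepsilon_0/2$ for $t\le T$. In the second, note that $L$ is elliptic, self-adjoint in $L^2(\rho_y^*)$, and has a spectral gap. The function

$$\int_0^t(r-1)\,ds=L^{-1}(e^{tL}-I)(r_0-1)$$

is therefore bounded in $H^{n+2}\subset C^2$ by $C\|\rho^0-\rho^\dagger\|_{C^n}$, uniformly in $t$. For small $\varepsilon_*$, the same bound on $\rho(t)-\bar\rho$ holds for all $t$. Moreover, $\rho(t)$ converges exponentially in $C^\infty$ to a density with push-forward $\rho_y^*$. In both settings, let $\rho^T$ be the final density.

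Put $\Omega=\{(t,y):0<t<T,\ \zeta\neq0\}$. It is nonempty because $r_0$ is not constant. Let $\mathcal C$ be any compact subset of its projection to $\mathbb T^n$ with nonempty interior. Choose $\chi\in C_c^\infty(\Omega)$ with $\int\chi(t,y)\,dt=1$ for $y\in\mathcal C$. For $b\in\mathcal X(\mathcal C)$, set

$$\rho^b=\rho+\mathcal D\Big(b\int_0^t\chi\,ds\Big),\qquad q^b=q+\chi b.$$

By (3.1), $[\rho^b]=[\rho]$ and $[q^b]=[q]$, so (4.2) still holds. The final density is $\rho^T+\mathcal Db$.

Since $|\zeta|$ is bounded below on $\operatorname{supp}\chi$, the states over $\Omega$ have the form (4.13) when $\|b\|_{C^1}$ is small. They lie in $\mathcal U_y$ once $R>2\sup|v|$. For $0<t<T$, $q^b$ vanishes outside $\Omega$. Thus $(\rho^b,q^b)$ is a subsolution.

Finally, we can take $\mathcal C=\mathbb T^n$ if $\nabla r_0$ and $\nabla Lr_0$ have no common zero. In the second setting $L$ does not depend on $\rho^0$, so this is an open condition. The equations $\nabla r_0=\nabla Lr_0=0$ are $2n$ independent linear conditions on the 3-jet of $r_0$. As $2n>n$, jet transversality [19, Theorem II.4.9] gives arbitrarily close functions $\tilde r_0$ for which they hold nowhere. Replacing $\rho^0$ by $\rho^0\tilde r_0/r_0$ and normalizing proves density. ∎

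It remains to identify the perturbations $\mathcal Db$.

**Lemma 4.10.** *Assume (A2). There are a closed subspace $\mathcal N\subset\mathcal K$ of finite codimension and a continuous linear map $g\mapsto b$ from $\mathcal N$ to $\mathcal X(\mathbb T^n)$ such that $\mathcal Db=g$.*

*Proof.* The operator $\Delta_{\mathcal G}\psi=\mathcal D(\mathsf J\nabla\psi)$ equals $-\sum_iX_i^*X_i\psi$, where $X_i=\nabla\mathcal G_i\cdot\nabla$. By the bracket condition and Hörmander's theorem [18], it is hypoelliptic, and there is $\sigma\in(0,1]$ such that

$$\|\psi\|_{H^{s+\sigma}}\le C_s\big(\|\Delta_{\mathcal G}\psi\|_{H^s}+\|\psi\|_{L^2}\big),\qquad s\ge0.$$

The operator is symmetric and its kernel consists of the constants, so it is invertible on functions of mean zero. On such functions, $\mathcal I=\mathsf J\nabla\Delta_{\mathcal G}^{-1}$ is a right inverse of $\mathcal D$ and maps $H^s$ to $H^{s-1+\sigma}$.

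We must correct the two fiber integrals of $\mathcal Ig$ by an element of $\ker\mathcal D$. Let $\mathsf S_1,\dots,\mathsf S_N$ be the products of a basis of the constant antisymmetric $n\times n$ matrices with $1$ and with the entries of $\mathsf B^{-1}$. By (3.1) and antisymmetry, there are smooth fields $c_l$ such that

$$\mathcal D(\mathsf B^{-1}\mathsf S_l\nabla\phi_l)=c_l\cdot\nabla\phi_l\qquad\text{for all }\phi_l=\phi_l(y).$$

For $\phi=(\phi_0,\dots,\phi_N)$, put

$$b'=\sum_{l=1}^N\mathsf B^{-1}(\mathsf S_l\nabla\phi_l-\phi_lc_l),\qquad\mathcal T\phi=b'-\mathcal I\mathcal Db',\qquad\mathcal Q\phi=\big([\mathcal T\phi],\ [\mathsf B\mathcal T\phi]+\nabla\phi_0\big).$$

Then $\mathcal D\mathcal T\phi=0$. Also, $\mathcal Db'=-\sum_l\phi_l\mathcal D(\mathsf B^{-1}c_l)$ contains no derivatives of $\phi$. So, up to an operator from $H^s$ to $H^{s-1+\sigma}$ for every $s\ge1$, $\mathcal Q$ equals the differential operator

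$$\mathcal Q_1\phi=\Big(\sum_l[\mathsf B^{-1}\mathsf S_l]\nabla\phi_l,\ \ \sum_l[\mathsf S_l]\nabla\phi_l+\nabla\phi_0\Big).$$

The symbol of $\mathcal Q_1$ is surjective at every $y$ and $k\neq0$. To see this, suppose that $(\nu,\nu')$ is orthogonal to its range, and put $\mu=\mathsf B^{-1}\nu+\nu'$. Then $\nu'\cdot k=0$, and $[\mu\cdot\mathsf S_lk]=0$ for every $l$. The matrix $\mu k^\top-k\mu^\top$ lies in the span of the $\mathsf S_l$, so

$$\big[\,|\mu|^2|k|^2-(\mu\cdot k)^2\,\big]=0.$$

Thus $\mu\in\mathbb Rk$ on $F_y$. Condition (A2) forces $\nu=0$, and then $\nu'=0$.

It follows that $\mathcal Q_1\mathcal Q_1^*$ is elliptic. The operator $\mathcal Q\mathcal Q_1^*$ differs from it by a term of order $2-\sigma$. It is therefore Fredholm from $H^2$ to $L^2$, and by bootstrapping, preimages of smooth functions are smooth. Hence $\mathcal Q$ has a continuous right inverse on a closed subspace $\mathcal Y\subset C^\infty(\mathbb T^n;\mathbb R^{2n})$ of finite codimension.

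Let $\mathcal N=\{g\in\mathcal K:([\mathcal Ig],[\mathsf B\mathcal Ig])\in\mathcal Y\}$. For $g\in\mathcal N$, solve $\mathcal Q\phi=([\mathcal Ig],[\mathsf B\mathcal Ig])$ and put $b=\mathcal Ig-\mathcal T\phi$. Then $\mathcal Db=g$, $[b]=0$ and $[\mathsf Bb]=\nabla\phi_0$. By (3.1), $\Delta\phi_0=[g]=0$, so $[\mathsf Bb]=0$. ∎

The main results now follow.

*Proof of Theorems 4.2 and 4.3.* The space $\mathcal D\mathcal X(\mathcal C)$ is infinite-dimensional whenever $\mathcal C$ has nonempty interior. Indeed, the fibers have positive dimension, so by (4.1) there is a nonzero $b\in\mathcal X(\mathcal C)$ supported over any given ball in $\mathcal C$. By (3.1), $\mathcal D(\phi b)\ne0$ for a suitable $\phi(y)$. Disjoint balls give linearly independent elements.

Theorem 4.2 follows by applying Proposition 4.5 to the subsolutions of Lemma 4.9.

For Theorem 4.3, apply the proposition on each interval $[j,j+1]$ with $\varepsilon=e^{-j}$. The endpoints match, so the pieces form a global gradient flow. It converges exponentially to $\rho^T+\mathcal Db$ in $W_1$, and hence in $W_2$. This limit solves the inverse problem because $[\mathcal Db]=0$. This proves (a).

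For (b), take $\mathcal C=\mathbb T^n$. By Lemma 4.10, every $g$ in a neighborhood of $0$ in $\mathcal N$ equals $\mathcal Db$ for some $b\in\mathcal X(\mathbb T^n)$ that is small in $C^1$. ∎

*Proof of Corollary 4.4.* Apply Lemma 4.8 once to the subsolution of Lemma 4.9. If $T=\infty$, do so on each interval $[j,j+1]$, with geometrically decreasing tolerances. The result $(\tilde\rho,\tilde q)$ is smooth, has positive density, and has the same endpoint or limit. It solves (3.2) with $e=\mathsf J^\top(\tilde q/\tilde\rho-\tilde\xi)$. Since $\|e\|^2_{L^2(\tilde\rho)}\le C\int\mathcal V\,dy$, small tolerances give the stated bound. ∎

**Remark 4.11.** The ambiguity is of first order in the initial error. Let $\rho^0=\rho^\dagger+sg$, with $g$ of mean zero and $[g]\neq0$. In Lemma 4.9, $\zeta$ is then proportional to $s$, and $\chi$ can be kept fixed. By (4.13), the admissible fields $b$ include a ball of radius $c|s|$ as $s\to0$.

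## 5. An Example

Take $m=3$, $n=2$ and

$$\mathcal G(u)=(u_1+\alpha\cos u_3,\ u_2+\alpha\sin u_3).$$

For $\alpha=0$ the map is linear, and Proposition 3.3(i) applies.

For $\alpha\ne0$, write $\tau=(-\sin u_3,\cos u_3)$. Then

$$\mathsf B=\mathsf I+\alpha^2\tau\tau^\top,\qquad\mathsf B^{-1}\nu=\nu-\frac{\alpha^2}{1+\alpha^2}(\tau\cdot\nu)\,\tau.$$

Each fiber is parameterized by $u_3$, and along it $\mathsf B^{-1}\nu$ traces a circle. The Lie bracket of $\nabla\mathcal G_1$ and $\nabla\mathcal G_2$ is $\alpha^2\partial_{u_3}$. Hence (A2) holds for every $\alpha\neq0$, however small.

The example also shows the effect on the speed of descent. Let $\rho^\dagger$ and $\rho_y^*$ be uniform, and let $\rho^0$ be a function of $\mathcal G(u)$ close to $\rho^\dagger$. Then

$$\langle\mathsf B\rangle=\Big(1+\frac{\alpha^2}2\Big)\mathsf I,\qquad\langle\mathsf B^{-1}\rangle^{-1}=\frac{2+2\alpha^2}{2+\alpha^2}\,\mathsf I.$$

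Any smooth solution of (1.2) satisfies $\partial_t\rho_y=(1+\alpha^2/2)\Delta\rho_y$ at $t=0$. The flows constructed from (4.11) with small $\theta$ instead have data densities uniformly close to a heat flow with diffusivity below $2$, whatever the size of $\alpha$.

## 6. Conclusion and Discussions

For linear forward maps, the Wasserstein gradient flow selects a reconstruction much as ordinary gradient descent does. For generic nonlinear maps, the equation and the principle of steepest descent do not suffice to select one. Any convergence proof for a discretization must therefore use more than the smallness of its gradient error in mean square.

Section 3.2 suggests two ways to restore uniqueness. One is to control the second derivatives of $\log\rho_y$. The other is to change the geometry. With the Gauss–Newton velocity $-\mathsf J^\top\mathsf B^{-1}\xi$, the density $\rho_y$ solves a linear Fokker–Planck equation. The proof of Proposition 3.3(i) then gives existence and uniqueness for every submersion.

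The results have limits. They concern periodic submersions with at least two measurements, and the global statement needs an initial guess near a solution. The flows of Theorems 4.2 and 4.3 have Lipschitz data densities, but we do not claim that $\rho(t)$ has a density at intermediate times. We also do not determine which flow, if any, the exact particle method of [1] selects as its bandwidth tends to zero.

## Appendix A. Proof of Proposition 3.2

Pushing (1.2) forward gives $\partial_t\rho_y=\nabla\cdot(\rho_y\bar{\mathsf B}\xi)$, where $\bar{\mathsf B}$ is the conditional expectation of $\mathsf B$ given $y$. On bounded time intervals, $\rho_y$ is bounded above and below and belongs to $L^2_tH^1_y\cap H^1_tH^{-1}_y$. The chain rule gives

$$-\frac d{dt}E=\int\xi\cdot\bar{\mathsf B}\xi\,\rho_y\,dy=S^2,\qquad S:=\|\mathsf J^\top\xi\|_{L^2(\rho)}.$$

The continuity equation gives $|\dot\rho|\le S$ [17, Theorem 8.3.1].

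Fix $t$ and put $\phi=\log(\rho_y/\rho_y^*)\circ\mathcal G$. This function is Lipschitz. It is differentiable $\rho$-almost everywhere, because $\mathcal G_\sharp\rho$ has a density. Nonnegativity of $\mathrm{KL}(\mathcal G_\sharp\rho'\,|\,\rho_y)$ gives

$$E(\rho)-E(\rho')\le\int\phi\,d(\rho-\rho').$$

Let $L_s(u)$ be the supremum of $|\phi(u)-\phi(u')|/|u-u'|$ over $0<|u-u'|\le s$. Splitting an optimal coupling at distance $s$ yields

$$E(\rho)-E(\rho')\le\|L_s\|_{L^2(\rho)}W_2(\rho,\rho')+s^{-1}\operatorname{Lip}(\phi)\,W_2^2(\rho,\rho').$$

Letting $\rho'\to\rho$ and then $s\to0$ gives $|\partial E|\le S$, by dominated convergence. Finally, $-\frac d{dt}E\le|\partial E|\,|\dot\rho|$ wherever both derivatives exist. Hence both bounds are equalities. ∎

## Appendix B. Proof of Proposition 4.1

We apply the jet and multijet transversality theorems [19, Theorems II.4.9 and II.4.13] to the strata of semialgebraic sets. They give a residual set of maps for which the preimage of each stratum is empty or is a submanifold of the same codimension.

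*The first condition in (A2).* Consider the 1-jets of a submersion at six distinct points $u_1,\dots,u_6$. Equality of the six values has codimension $5n$. For fixed $\nu\ne0$, the map $\mathsf J\mapsto(\mathsf J\mathsf J^\top)^{-1}\nu$ is a submersion. Collinearity of the six vectors $\mathsf B(u_i)^{-1}\nu$ therefore has codimension $4(n-1)$. Letting $\nu$ range over the unit sphere leaves codimension at least $3(n-1)$.

For generic $\mathcal G$, the six-tuples satisfying both conditions thus form a set of dimension at most

$$6m-5n-3(n-1)<6(m-n).$$

If the first condition in (A2) failed at $y$, this set would contain all six-tuples of distinct points of $F_y$, which is impossible.

The condition is also open. If $\mathcal G_j\to\mathcal G$ and $y_j\to y$, every point of $F_y$ is a limit of points of $\mathcal G_j^{-1}(y_j)$, and collinearity passes to the limit.

*The bracket condition.* We adapt Lobry's argument for pairs of vector fields [20]. Let $X=\nabla\mathcal G_1\ne0$ and $Y=\nabla\mathcal G_2$. The vector $(\operatorname{ad}X)^lY(u)$ is linear in the jet of $\mathcal G_2$. Its highest-order term is $\nabla^{l+1}\mathcal G_2(u)(X,\dots,X,\cdot)$, which can be any vector. For a fixed jet of $\mathcal G_1$, the vectors with $0\le l<2m$ therefore depend linearly and surjectively on the jet of $\mathcal G_2$.

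The $m\times2m$ matrices of rank below $m$ have codimension $m+1$, so a generic $\mathcal G$ avoids them at every point. Openness follows from compactness of $\mathbb T^m$. ∎
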